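# Social learning with misplaced agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents act in sequence and each sees only the previous action. Each also receives a signal of her position, which is true with probability $\gamma$ and pure noise otherwise. I show that for every $\gamma\in(0,1)$ and every symmetric unbounded signal distribution, the equilibrium number of mistakes has the same order as if agents knew nothing about their positions. In the linear model with $N$ agents it is asymptotic to $\frac12\sqrt{N(1-\gamma)/(2-\gamma)}$. The best decision rules that use the same information make only $3\big(N(1-\gamma)/16\gamma^2\big)^{1/3}$ mistakes. Equilibrium is therefore polynomially inefficient at every interior $\gamma$, although it is optimal up to a constant factor at $\gamma=0$ and $\gamma=1$. The cause is too little imitation, and no garbling of the position signal removes it.

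## 1 Introduction

How much an agent should trust her predecessor depends on how long the chain behind that predecessor is. An early agent should overrule him on modest private evidence, and a late agent almost never should. Gibson (2024) [5] studies agents who are unsure which case applies. Each puts a fixed weight on her true position and spreads the rest evenly over the others. He finds that learning survives, with some loss of welfare.

His agents doubt their positions, but the position each considers special is always the right one. Under a common prior, an agent who is 99 percent sure of her position is wrong one time in a hundred. I ask what these misplaced agents cost, and how much of that cost could be avoided.

The table gives the expected number of mistakes in Gibson's linear model.

| | $\gamma=0$ | $0<\gamma<1$ | $\gamma=1$ |
|---|---|---|---|
| Every equilibrium | $\asymp\sqrt N$ | $\sim\frac12\left(\frac{1-\gamma}{2-\gamma}N\right)^{1/2}$ | $\asymp\log N$ |
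| Best decision rules | $\asymp\sqrt N$ | $\sim3\left(\frac{1-\gamma}{16\gamma^2}N\right)^{1/3}$ | $\asymp\log N$ |

By the first row, a position signal that is 99 percent reliable gives the same order of mistakes as no signal. The reason is that some late agent may be told she is early and overturn a correct action. Her successors do not know that this has happened, and they copy the error for a long time.

By the second row, almost all of this loss is avoidable. A planner would have apparently early agents imitate far more than they wish to. That slows the start of learning but makes misplaced agents nearly harmless. At the two endpoints the planner can gain no more than a constant factor.

### 1.1 Related literature

The sequential model is due to Banerjee (1992) [2] and Bikhchandani, Hirshleifer and Welch (1992) [3], and the role of unbounded signals to Smith and Sørensen (2000) [9]. For agents who know their positions and see one predecessor, Lobel et al. (2009) [6] obtain polynomial learning rates. Rosenberg and Vieille (2019) [8] characterize when the expected number of mistakes is finite, and I use their welfare measure.

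Apart from [5], the closest work is Monzón and Rapp (2014) [7], whose common prior formulation I adopt. They prove complete learning under arbitrary position information. In a simple environment they also show that position uncertainty slows learning to a limited extent. The upper bound in Proposition 1 is a version of their improvement argument, and I claim no novelty for the equilibrium rates at $\gamma=0$ and $\gamma=1$. To my knowledge the results between the endpoints are new: the worst-case rate is attained however reliable the signal, the exact constants can be found, and the optimal rate is polynomially better.

With known positions and full histories, welfare calls for *less* imitation than equilibrium provides. See Smith, Sørensen and Tian (2021) [10] and Arieli et al. (2025) [1]. Brandl, Huang and Jain (2026) [4] show that disclosure alone cannot restore a finite expected number of mistakes in that setting. Here disclosure also fails, but the externality has the opposite sign.

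Zhang et al. (2013) [11] and Zhao (2026) [12] study exogenous noise in the record of actions. In the present model actions are recorded perfectly. The noise comes from the agents' own strategies, which is why a planner can reduce it.

## 2 Model

The state $\omega$ is $h$ or $l$ with equal probability, and $-\omega$ denotes the other state. Agents in positions $0,1,\dots,N$ choose $a_n\in\{0,1\}$ in turn. Action 1 is correct in state $h$ and action 0 in state $l$. Each agent maximizes her probability of being correct.

### 2.1 Private signals

Signals $\theta\in(-1,1)$ are independent given the state, with positive continuous densities $f_h,f_l$. I maintain the assumptions of [5].

**Assumption 1.** *The ratio $f_h/f_l$ increases strictly from $0$ to $\infty$, and $f_l(\theta)=f_h(-\theta)$.*

Let $\pi=f_h/(f_h+f_l)$ be the private belief. For $q\in[0,1]$ define
$$b(q)=\Pr(\pi<q\mid h),\qquad g(q)=2\Pr(\pi<q),\qquad G(q)=\int_0^qg .$$
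The function $g$ is continuous and strictly increasing, with $g(0)=0$, $g(\frac12)=1$ and $b\le g/2$. So $G$ is convex, and
$$G(q)=\int(q-\pi)_+(f_h+f_l)\,d\theta=q\,g(q)-b(q).\tag{1}$$

### 2.2 Observable histories and positions

Agent 0 knows that she is first and follows her signal. She errs with probability $e_0=b(\frac12)<\frac12$ in each state.

The other agents are placed in positions $1,\dots,N$ in uniformly random order. The agent in position $n$ observes her private signal, the action $a_{n-1}$, and a *label* $t$. With probability $\gamma$ the label is $n$. With probability $\varepsilon=1-\gamma$ it is uniform on $\{1,\dots,N\}$. These draws are independent of each other and of everything else.

An agent with label $t$ thus assigns probability $\gamma\mathbf 1_{n=t}+\varepsilon/N$ to position $n$. These are Gibson's beliefs, his parameter being my $\gamma+\varepsilon/N$.

### 2.3 Equilibrium

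A *rule* $r$ maps the observed action and the private signal to a possibly random action. In state $\omega$, let $\beta^\omega(r)$ be the probability that it abandons a correct action, and $\phi^\omega(r)$ the probability that it repairs a wrong one. Put $\beta=\frac12(\beta^h+\beta^l)$.

The rule with *cutoffs* $(q^h,q^l)$ abandons the action suited to $\omega$ exactly when the private belief in $\omega$ is below $q^\omega$. It has $\beta^\omega=b(q^\omega)$ and $\phi^{-\omega}=g(q^\omega)-b(q^\omega)$. It is *symmetric* if $q^h=q^l$.

A *profile* assigns a rule $r_t$ to each label. With $\bar r=\frac1N\sum_tr_t$, position $n$ effectively uses the rule $\gamma r_n+\varepsilon\bar r$, whose parameters I write $\beta_n^\omega,\phi_n^\omega,\beta_n$. The probability of a mistake at position $n$ in state $\omega$ satisfies
$$e_n^\omega=(1-\phi_n^\omega)e_{n-1}^\omega+\beta_n^\omega(1-e_{n-1}^\omega).\tag{2}$$
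Let $e_n=\frac12(e_n^h+e_n^l)$ and $\bar e=\frac1N\sum_{n=0}^{N-1}e_n$.

**Definition 1.** *A profile is an equilibrium if each $r_t$ is optimal for an agent with label $t$ when the others follow the profile. It is symmetric if each $r_t$ is a symmetric cutoff rule.*

**Proposition 1.** *A symmetric equilibrium exists for all $N$ and $\gamma$. In any symmetric equilibrium label $t$ uses the cutoff*
$$p_t=\gamma e_{t-1}+\varepsilon\bar e.\tag{3}$$
*Every equilibrium, symmetric or not, satisfies $NG(\bar e)\le e_0$.*

The proofs of this and later results are in the appendix.

### 2.4 Welfare

**Definition 2.** *The expected number of mistakes is $M=\sum_{n=0}^Ne_n$. Its infimum over all profiles is $M^*$.*

The planner behind $M^*$ may prescribe any rules, including asymmetric and non-monotone ones, but cannot give agents more information. One more statistic of a profile will matter, its total propensity to abandon correct actions:
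$$S=\sum_{t=1}^N\beta(r_t)=\sum_{n=1}^N\beta_n .$$

I write $\asymp$ for equality up to constant factors. Constants depend only on the signal distribution and on whichever of $\gamma$ or $\gamma_0$ a statement fixes.

## 3 The linear case

Let $f_h(\theta)=\frac12(1+\theta)$ and $f_l(\theta)=\frac12(1-\theta)$. Then $g(q)=2q$, $G(q)=b(q)=q^2$ and $e_0=\frac14$. With known positions the equilibrium recursion is $e_n=e_{n-1}-e_{n-1}^2$, so $M\sim\log N$.

### 3.1 Equilibrium mistakes

**Proposition 2.** *In the linear case fix $\gamma\in(0,1)$. Along every sequence of equilibria, as $N\to\infty$,*
$$M\sim\frac12\sqrt{\frac{1-\gamma}{2-\gamma}\,N}.$$

To see where the square root comes from, note that the first few labels overrule a predecessor with probability of order one. With probability of order one, such a label also lands at a random late position. Typical successors use cutoffs near $\bar e$, so the error it creates lasts for about $1/\bar e$ positions. Consistency requires $N\bar e\approx1/\bar e$.

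### 3.2 Optimal rules

**Proposition 3.** *In the linear case fix $\gamma\in(0,1)$. As $N\to\infty$,*
$$M^*\sim3\left(\frac{1-\gamma}{16\gamma^2}\,N\right)^{1/3}.$$
*This is attained asymptotically by the symmetric cutoffs*
$$q_t=\frac1{\gamma(t+L)}+\frac L{2N},\qquad L=\left(\frac{4(1-\gamma)N}{\gamma^2}\right)^{1/3}.\tag{4}$$

The planner has label 1 behave as though about $N^{1/3}$ agents had already acted. The tradeoff is governed by $S$. Getting learning started costs order $1/S$ mistakes, while misplaced agents cost order $\sqrt{NS}$. The planner chooses $S\asymp N^{-1/3}$, whereas equilibrium forces $S\asymp1$.

**Corollary 1.** *In the linear case, equilibria satisfy $M/M^*\asymp N^{1/6}$ for each fixed $\gamma\in(0,1)$, and $M/M^*\asymp1$ for $\gamma\in\{0,1\}$.*

### 3.3 Doubt without error

In [5] the agent in position $n$ always holds the belief attached to label $n$. In my notation his equilibrium conditions are
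$$p_n=\gamma e_{n-1}+\varepsilon\bar e,\qquad e_n=(1-2p_n)e_{n-1}+p_n^2,\qquad e_0=\tfrac14.\tag{5}$$

**Proposition 4.** *Fix $\gamma\in(0,1)$. Every solution of (5) with values in $[0,1]$ has $M=\gamma^{-1}\log N+O(\log\log N)$.*

So doubt alone multiplies the number of mistakes by $1/\gamma$. The jump to $\sqrt N$ occurs only when the doubt is sometimes justified.

## 4 The general case

For $\gamma\in(0,1)$ define
$$z_0=e_0,\qquad z_{n+1}=z_n-G(\gamma z_n)-\varepsilon\,b(\gamma z_n),\qquad\kappa(\gamma)=\varepsilon\sum_{n\ge0}b(\gamma z_n),\tag{6}$$
and set $\kappa(0)=e_0$. Lemma 3 shows that $z_n$ is the limit of $e_n$ as $N\to\infty$, and that $0<\kappa(\gamma)<e_0$ for $\gamma\in(0,1)$.

**Proposition 5.** *Suppose only Assumption 1, and let $N\to\infty$.*

*(i) For fixed $\gamma\in(0,1)$, every equilibrium has $M\asymp NG^{-1}(1/N)$.*

*(ii) For fixed $\gamma\in[0,1)$, symmetric equilibria satisfy $NG(\bar e)\to\kappa(\gamma)$, and hence $M\sim NG^{-1}(\kappa(\gamma)/N)$.*

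An unreliable position signal is therefore worth at most a constant factor in equilibrium. If $G^{-1}$ is slowly varying at zero, as it is for Gaussian signals, that factor tends to one in symmetric equilibria.

The remaining results use the tail condition of [1] and [4].

**Assumption 2.** *For some $\alpha>0$, $g(q)\asymp q^\alpha$ on $[0,1]$.*

The linear case has $\alpha=1$. Write $R(N)=\sum_{n=1}^Nn^{-1/\alpha}$, which is the order of mistakes with known positions.

A *garbling* replaces each label, independently across agents, by a random message from a finite set. Agents see only the message. The garbling is commonly known and may depend on $N$.

**Proposition 6.** *Under Assumptions 1 and 2, fix $\gamma_0>0$. Uniformly in $N$, $\gamma\in[\gamma_0,1]$ and $1\le n\le N$, every equilibrium satisfies*
$$e_n\asymp n^{-1/\alpha}+(\varepsilon/N)^{1/(1+\alpha)},\qquad M\asymp R(N)+(\varepsilon N^\alpha)^{1/(1+\alpha)}.$$
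*The lower bounds hold, with the same constants, in every equilibrium under every garbling.*

The last sentence shows that the lower bounds do not depend on the form of the noise. Take any independent finite position signals whose posteriors all give each position probability at least $\varepsilon/N$. If $P_n$ is the signal law at position $n$ and $\bar P$ is the average law, this says $P_n\ge\varepsilon\bar P$. Such signals are the garbling that sends label $t$ to the law $(P_t-\varepsilon\bar P)/\gamma$.

**Proposition 7.** *Under Assumptions 1 and 2, fix $\gamma_0>0$. Uniformly in $N$ and $\gamma\in[\gamma_0,1]$,*
$$M^*\asymp R(N)+(\varepsilon N^\alpha)^{\alpha/(\alpha^2+\alpha+1)}.$$
*For $\gamma=0$, $M^*\asymp N^{\alpha/(1+\alpha)}$.*

At each fixed interior $\gamma$ the equilibrium exponent is $\alpha^2/(\alpha^2+\alpha)$ and the optimal exponent is $\alpha^2/(\alpha^2+\alpha+1)$. The gap is thus polynomial for every $\alpha$, and it closes at both endpoints. For $\alpha<1$ the number of mistakes is bounded when positions are known, yet any fixed chance of misplacement makes it grow polynomially, even for the planner.

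Uniformity lets $\gamma$ depend on $N$. In the linear case, suppose $K\le N/2$ agents in expectation receive random labels. Then $M\asymp\log N+K^{1/2}$ in equilibrium, and $M^*\asymp\log N+K^{1/3}$.

Finally, the only way to improve on the equilibrium order is to imitate more.

**Corollary 2.** *Under Assumptions 1 and 2, fix $\gamma\in(0,1)$. Any sequence of profiles with $M=o(N^{\alpha/(1+\alpha)})$ has $\max_n\Pr(a_n\ne a_{n-1})\to0$, and the probability that anyone abandons a correct action tends to zero. In equilibrium both quantities stay bounded away from zero.*

## 5 Concluding remarks

The polar cases of known and unknown positions give little warning of what happens between them. At both poles, self-interested agents do about as well as their information allows. In between, the rules meant for the start of the queue are occasionally applied in the middle of it. The agents who use those rules ignore the long runs of errors that follow.

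Three questions remain open here. Outside the linear case I have found the exact equilibrium constant only for symmetric equilibria, and the optimum only up to constant factors. I have also not treated longer histories, in which a successor could see that a deviation was isolated.

## A1. Appendix

The lemmas cited below are proved in A2 without using the propositions. For $x=(x^h,x^l)\in[0,1]^2$ write $|x|=\frac12(x^h+x^l)$. Against a predecessor whose error probabilities are $x$, the rule $r$ improves on imitation by
$$I_r(x)=\frac12\sum_\omega\big(\phi^\omega(r)+\beta^\omega(r)\big)x^\omega-\beta(r).$$
This is affine in $x$ and in $r$. So $I^*(x)=\sup_rI_r(x)$ is convex, and it is nonnegative because imitation is a rule.

Put $x_n=(e_n^h,e_n^l)$ and $\bar x=\frac1N\sum_{n<N}x_n$. An agent with label $t$ faces a predecessor with error probabilities $y_t=\gamma x_{t-1}+\varepsilon\bar x$, and $|y_t|=p_t$. Equilibrium means that $r_t$ maximizes $I_r(y_t)$ for every $t$. By (2),
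$$e_{n-1}-e_n=\gamma I_{r_n}(x_{n-1})+\varepsilon I_{\bar r}(x_{n-1}).\tag{7}$$
Under symmetric cutoffs $q_t$ we have $e_n^h=e_n^l$. Writing $\bar g,\bar b$ for the averages of $g(q_t),b(q_t)$ over labels,
$$e_n=\big(1-\gamma g(q_n)-\varepsilon\bar g\big)e_{n-1}+\gamma b(q_n)+\varepsilon\bar b.\tag{8}$$

**Proof of Proposition 1.** Under symmetric cutoffs $y_t=(p_t,p_t)$, so by Lemma 1(i) the best reply of label $t$ is the cutoff $p_t$. The map $(q_t)\mapsto(p_t)$ given by (8) and (3) is a continuous self-map of $[0,1]^N$. Brouwer's theorem gives a fixed point. The bound is part of Lemma 2. $\square$

**Proof of Proposition 2.** Here $b=G$, so Lemma 3 gives $(1+\varepsilon)\sum_n(\gamma z_n)^2=\frac14$. Hence $\kappa=\varepsilon/(4(1+\varepsilon))$, and the same lemma gives $M\le N\bar e+1\le(1+o(1))\sqrt{\kappa N}$.

For the lower bound, $S$ is bounded by Lemma 5, so Lemma 6 applies. In its notation $\bar\xi^\omega\to0$, and by Lemma 3, $\xi_t^\omega\to\gamma z_{t-1}$ for each fixed $t$. Thus $\liminf\varepsilon V^\omega\ge\varepsilon\sum_n(\gamma z_n)^2=\kappa$ for both $\omega$. Lemma 6 with $T=0$ gives $M\ge(1-o(1))\sqrt{\kappa N}$. $\square$

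**Proof of Proposition 3.** *Upper bound.* Write (4) as $q_t=u_t+\eta$, with $u_t=1/(\gamma(t+L))$ and $\eta=L/2N$. For large $N$ all $q_t\le\frac12$. The choice of $L$ gives
$$\frac\varepsilon N\sum_tu_t^2\le\frac\varepsilon{\gamma^2LN}=\eta^2.$$
Let $m_n=\gamma q_n+\frac\varepsilon N\sum_tq_t$, so that $1/(n+L)\le m_n\le\frac12$. Then
$$\beta_n=\eta^2+2\eta(m_n-\eta)+\gamma u_n^2+\frac\varepsilon N\sum_tu_t^2\le2\eta m_n+\gamma u_n^2.$$
By (8), $e_n=(1-2m_n)e_{n-1}+\beta_n$. So $d_n=(e_n-\eta)_+$ satisfies
$$d_n\le\Big(1-\frac2{n+L}\Big)d_{n-1}+\frac1{\gamma(n+L)^2}.$$
It follows that $(n+L)^2d_n\le(n+L-1)^2d_{n-1}+1/\gamma$, and so $d_n\le(L^2/4+n/\gamma)/(n+L)^2$. Summing,
$$M\le N\eta+\tfrac14L+O(\log N)=\tfrac34L+O(\log N),$$
and $\frac34L$ is the stated value.

*Lower bound.* Take any sequence of profiles with $M=O(N^{1/3})$. Lemma 4(iii) gives $S\le2M=o(N)$. Lemma 4(ii) then gives $M\ge c\sqrt{N\min(S,1)}$, so $S=O(N^{-1/3})$.

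Use the notation of Lemma 6. Since $V^\omega\le2S$, every subsequence has a further subsequence along which $N^{1/3}V^\omega\to v^\omega<\infty$ for both $\omega$. It suffices to prove the bound along such a subsequence. Let $T=\lfloor\sqrt N\rfloor$. By Lemma 6,
$$\liminf N^{-1/3}\sum_{n>T}e_n\ge\sqrt\varepsilon\,(v^hv^l)^{1/4}.\tag{9}$$

For the early positions, (2) and (15) give $\sqrt{e_n^\omega}\ge(1-m_n^{-\omega})\sqrt{e_{n-1}^\omega}$. Some $k\le T$ has $e_k^\omega\le2M/T=o(1)$. Telescoping up to $k$ and applying Cauchy-Schwarz,
$$\tfrac12-o(1)\le\sum_{n=1}^km_n^{-\omega}\sqrt{e_{n-1}^\omega}\le\Big(\gamma\sqrt{V^{-\omega}}+\sqrt T\,\bar\xi^{-\omega}\Big)\Big(\sum_{n\le T}e_n^\omega\Big)^{1/2}.$$
The last step uses $m_n=\bar\xi+\gamma(\xi_n-\bar\xi)$ and the triangle inequality in $\ell^2$.

Now $\sqrt T\,\bar\xi^{-\omega}\le\sqrt{2ST/N}=o(N^{-1/6})$. Since $M=O(N^{1/3})$, this forces $v^{-\omega}>0$, and
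$$\liminf N^{-1/3}\sum_{n\le T}e_n^\omega\ge\frac1{4\gamma^2v^{-\omega}}.$$
Average over $\omega$, add (9), and put $v=\sqrt{v^hv^l}$. Two uses of the AM-GM inequality give
$$\liminf N^{-1/3}M\ge\frac1{4\gamma^2v}+\sqrt{\varepsilon v}\ge3\Big(\frac\varepsilon{16\gamma^2}\Big)^{1/3}.\qquad\square$$

**Proof of Corollary 1.** Use Propositions 2 and 3 for interior $\gamma$, Propositions 6 and 7 for $\gamma=1$, and Propositions 1 and 7 for $\gamma=0$. $\square$

**Proof of Proposition 4.** Define $p_{N+1}$ by the same formula as the other $p_n$, and let $\Delta_n=2e_{n-1}-p_n$. Then $\sum_{n=1}^N\Delta_n=N\bar e$, and (5) gives
$$e_n=e_{n-1}-p_n\Delta_n,\qquad p_{n+1}=p_n(1-\gamma\Delta_n),\qquad\Delta_{n+1}=\Delta_n\big(1-(2-\gamma)p_n\big).$$
All $p_n\ge\varepsilon\bar e\ge\varepsilon/4N$, so
$$\gamma N\bar e\le-\sum_{n=1}^N\log(1-\gamma\Delta_n)=\log\frac{p_1}{p_{N+1}}\le\log\frac{4N}\varepsilon.$$

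For large $N$ we therefore have $p_1\le\frac14$ and $0<\Delta_1\le\frac12$. By induction all $\Delta_n$ lie in $(0,\frac12]$, and $p_n$ and $e_n$ decrease. In particular $e_N\le\bar e$, so $p_{N+1}\le\bar e$.

Also $\gamma\Delta_n\le2p_n$, so $\sum(\gamma\Delta_n)^2\le2\sum p_n\Delta_n\le\frac12$. Since $-\log(1-s)\le s+s^2$ on $[0,\frac12]$,
$$\gamma N\bar e\ge\log\frac{p_1}{p_{N+1}}-\frac12\ge\log\frac\gamma{4\bar e}-\frac12\ge\log N-\log\log N-O(1).$$
Finally $M=N\bar e+e_N$. $\square$

**Proof of Proposition 5.** Note that $G^{-1}$ is concave, and that $NG^{-1}(1/N)\to\infty$ because $g(0)=0$.

*(i)* The upper bound follows from Proposition 1. For the lower bound let $k=\frac14b(\gamma e_0)$. By Lemma 3, for large $N$ we have $\beta(r_1)\ge2k$ and $\phi^\omega(\bar r)\le\frac12$. Choose $\delta_0\in(0,k/2]$ so that $z-G(2z)$ increases on $[0,\delta_0]$.

If $|x|\le\delta_0$, then $I_{r_1}(x)\le2|x|-\beta(r_1)\le-k$. By Lemma 1(ii), no rule improves by more than $G(2|x|)$. Every position receives label 1 with probability at least $\varepsilon/N$. Hence
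$$e_n\ge e_{n-1}-G(2e_{n-1})+\varepsilon k/N\qquad\text{if }e_{n-1}\le\delta_0.$$
If instead $e_{n-1}>\delta_0$, then (2) and $1-\phi_n^\omega\ge\varepsilon/2$ give $e_n\ge\varepsilon\delta_0/2$. For large $N$, induction on $n$ now yields
$$e_n\ge\tfrac12G^{-1}(\varepsilon k/N)\ge\tfrac12\varepsilon k\,G^{-1}(1/N).$$

*(ii)* In a symmetric equilibrium, Lemmas 1 and 2 give
$$\sum_{t=1}^NG(p_t)=e_0-e_N.\tag{10}$$
If $\gamma=0$, all $p_t$ equal $\bar e$, which tends to zero. For large $N$ the sequence (8) is then monotone, and it decreases because $\bar e<e_0$. So $e_N\le\bar e\to0$, and (10) gives the claim.

Now let $\gamma\in(0,1)$. Lemma 3 gives $\limsup NG(\bar e)\le\kappa$. For the reverse inequality write (8) as $e_{n-1}-e_n=\Psi(e_{n-1})$, where, with $p=\gamma z+\varepsilon\bar e$,
$$\Psi(z)=\gamma\big[g(p)z-b(p)\big]+\varepsilon(\bar gz-\bar b)=\gamma G(p)+\varepsilon g(p)(p-\bar e)+\varepsilon(\bar gz-\bar b).$$
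The second form uses (1) and $\gamma(z-p)=\varepsilon(p-\bar e)$. Convexity gives $G(p)-G(\bar e)\le g(p)(p-\bar e)$. Therefore
$$G(p)-G(\bar e)+\varepsilon\bar g(z-\bar e)\le\Psi(z)-\Psi(\bar e)\le\big(\gamma g(p)+\varepsilon\bar g\big)(z-\bar e).\tag{11}$$

By Lemma 3, $\bar g\to0$. Take $N$ so large that $\bar g\le1$ and $\bar e<e_0$. I claim that $\Psi(\bar e)\ge0$.

Suppose not, and let $z\in(\bar e,\frac12]$. Then $g(p)\le1$, so the right side of (11) gives $z-\Psi(z)\ge\bar e-\Psi(\bar e)>\bar e$. Also, using $b\le g/2$,
$$z-\Psi(z)\le\tfrac12\big(1-\gamma g(p)-\varepsilon\bar g\big)+\gamma b(p)+\varepsilon\bar b\le\tfrac12.$$
So every $e_n$ lies in $(\bar e,\frac12]$. This contradicts the definition of $\bar e$ and proves the claim.

Fix $T$ and sum the left side of (11) at $z=e_{n-1}$ over $n>T$. Since $\sum_{n>T}(e_{n-1}-\bar e)=-\sum_{n=1}^T(e_{n-1}-\bar e)\ge-T$,
$$e_T-e_N\ge\sum_{n>T}G(p_n)-NG(\bar e)-\bar gT.$$
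By (10) this becomes
$$NG(\bar e)\ge e_0-\sum_{n=1}^TG(p_n)-e_T-\bar gT.$$
Let $N\to\infty$ and then $T\to\infty$. By Lemma 3 the right side tends to $\kappa$. The statement about $M=N\bar e+e_N$ follows from the concavity of $G^{-1}$. $\square$

**Proof of Proposition 6.** *Lower bound.* An equilibrium under a garbling induces a profile, so Lemma 4 applies. Its part (i) gives $e_n\ge cn^{-1/\alpha}$. This settles the claim for bounded $N$. The claim is also immediate if all $e_n\ge e_0/2$.

Otherwise some $e_k<e_0/2$. Since $e_n\le e_{n-1}+\beta_n$, we have $e_N\le e_k+S$. By Lemma 5,
$$e_0/2\le e_0-e_N+S\le CS.$$
That lemma also bounds $S$ above, so $S\le s_0N$ for large $N$. Lemma 4(ii) now gives $e_n\ge c(\varepsilon/N)^{1/(1+\alpha)}$.

*Upper bound.* Since $I_r$ is affine, Lemmas 1 and 2 give
$$\gamma I_{r_n}(x_{n-1})=I^*(y_n)-\varepsilon I_{r_n}(\bar x)\ge G(\gamma_0e_{n-1})-\varepsilon e_0/N.$$
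Also $I_{\bar r}\ge-S/N\ge-C/N$. By (7),
$$e_n\le e_{n-1}-ce_{n-1}^{1+\alpha}+C\varepsilon/N,$$
where we take $c$ small enough that $z-cz^{1+\alpha}$ increases on $[0,2]$.

Let $\delta=(C\varepsilon/cN)^{1/(1+\alpha)}$. We may assume $\delta\le1$, since otherwise $e_n\le\delta$ trivially. Define $\zeta_0=e_0$ and $\zeta_n=\zeta_{n-1}-c\zeta_{n-1}^{1+\alpha}$. Because $(\zeta+\delta)^{1+\alpha}\ge\zeta^{1+\alpha}+\delta^{1+\alpha}$, induction gives $e_n\le\zeta_n+\delta$. Finally $\zeta_n^{-\alpha}\ge\zeta_{n-1}^{-\alpha}+\alpha c$, so $\zeta_n\le Cn^{-1/\alpha}$. Summing over $n$ gives the statement for $M$. $\square$

**Proof of Proposition 7.** Let $\Lambda=(\varepsilon N^\alpha)^{\alpha/(\alpha^2+\alpha+1)}$, which is at most $N$. For $\varepsilon>0$ it solves
$$N\big(\varepsilon\Lambda^{-1/\alpha}/N\big)^{1/(1+\alpha)}=\Lambda.\tag{12}$$

*Lower bound.* Lemma 4(i) gives $M\ge cR(N)\ge c$, so we may assume $\Lambda\ge1$. If $S\le\Lambda^{-1/\alpha}$ or $S>s_0N$, Lemma 4(iii) gives $M\ge c\Lambda$. In the remaining case Lemma 4(ii) and (12) give the same.

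For $\gamma=0$, Lemma 4(iii) gives $M\ge cN^{\alpha/(1+\alpha)}$ when $S\le1$ or $S>s_0N$, and Lemma 4(ii) does so otherwise. Proposition 1 supplies the matching upper bound.

*Upper bound for $\gamma\ge\gamma_0$.* Choose $A\ge1$ such that $(1-1/s)^{-1/\alpha}\le1+A/s$ for all $s\ge2$. Choose $\lambda$ such that $\gamma_0g(q)\ge2A(q/\lambda)^\alpha$ on $[0,1]$. Put
$$L=\Lambda+1+(2\lambda)^\alpha,\qquad\eta=\tfrac12\big(\varepsilon L^{-1/\alpha}/N\big)^{1/(1+\alpha)},\qquad q_t=\max\{\lambda(t+L)^{-1/\alpha},\eta\}\quad(t\ge0).$$
All $q_t\le\frac12$, and $N\eta\le\Lambda$ by (12). Give each label $t$ the symmetric cutoff $q_t$, and let $k_n=\gamma g(q_n)$. Then
$$\frac{2A}{n+L}\le k_n\le1,\qquad0\le q_{n-1}-q_n\le\frac{Aq_n}{n+L}\le\tfrac12k_nq_n.$$
Moreover $b(q_n)\le Cq_n^{1+\alpha}$, and
$$\varepsilon\bar b\le C\big(\varepsilon L^{-1/\alpha}/N+\eta^{1+\alpha}\big)\le C'q_n^{1+\alpha}.$$
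So (8) gives $e_n\le(1-k_n)e_{n-1}+Bk_nq_n$ for a constant $B$. It follows that
$$e_n-2Bq_n\le(1-k_n)(e_{n-1}-2Bq_{n-1}).$$
Since $\prod_{i=1}^n(1-k_i)\le L^2/(n+L)^2$, we get $e_n\le2Bq_n+L^2/(n+L)^2$. Summing,
$$M\le C\big(R(N)+N\eta+L\big)\le C'\big(R(N)+\Lambda\big).\qquad\square$$

**Proof of Corollary 2.** For such profiles $S\le2M=o(N)$, so Lemma 4(ii) forces $S\to0$. The probability that anyone abandons a correct action is at most $S$. Since $\beta_n\le S$, (13) shows that all $\beta_n^\omega$ and $\phi_n^\omega$ tend to zero uniformly.

In equilibrium, by Lemma 3, the probability that position 1 abandons a correct action tends to $(1-e_0)\gamma\,b(\gamma e_0)>0$. $\square$

## A2. Useful Lemmas

**Lemma 1.** *(i) For every rule and every $q\in[0,1]$,*
$$q\phi^{-\omega}-(1-q)\beta^\omega\le G(q).$$
*Equality holds exactly when the rule uses, almost everywhere, the cutoff $q$ after the action suited to $\omega$. If $\beta^\omega=b(q)$, then $\phi^{-\omega}\le g(q)-b(q)$.*

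*(ii) For $x\in(0,1)^2$ let $w^\omega=1-x^\omega+x^{-\omega}$ and $q^\omega=x^{-\omega}/w^\omega$. The essentially unique maximizer of $I_r(x)$ has cutoffs $q^\omega$. They satisfy $q^\omega\le2|x|$, and*
$$I^*(x)=\tfrac12\sum_\omega w^\omega G(q^\omega)\ge G(|x|).$$

*Proof.* (i) By symmetry take $\omega=h$. Let $s(\theta)$ be the probability of switching after action 1. The left side equals $\int s\,(q-\pi)(f_h+f_l)\,d\theta$, so the inequality and its equality case follow from (1). For $q>0$ the last claim follows by substituting $\beta^\omega=b(q)$ and using (1). For $q=0$ it holds because $s=0$ almost everywhere.

(ii) Regroup the terms as
$$I_r(x)=\tfrac12\sum_\omega w^\omega\big[q^\omega\phi^{-\omega}-(1-q^\omega)\beta^\omega\big]$$
and apply (i). Since $w^h+w^l=2$, Jensen's inequality gives the lower bound. Finally $2|x|w^\omega-x^{-\omega}=x^\omega(1-x^\omega)+(x^{-\omega})^2\ge0$. $\square$

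Under a garbling, let $\nu_j=\frac1N\sum_n\Pr(j\mid n)$ be the frequency of message $j$, discarding messages with $\nu_j=0$. An agent who receives $j$ faces the error probabilities $y_j=\sum_n\Pr(j\mid n)x_{n-1}/(N\nu_j)$. Without garbling, $j=t$ and $\nu_j=1/N$.

**Lemma 2.** *In every equilibrium, with or without garbling, all $x_n$ and $y_j$ lie in $(0,1)^2$, and*
$$NG(\bar e)\le NI^*(\bar x)\le N\sum_j\nu_jI^*(y_j)=e_0-e_N.$$

*Proof.* Suppose $x_{n-1}\in(0,1)^2$. Then $y_j\in(0,1)^2$ for each message possible at position $n$. The corresponding cutoffs are interior, so $x_n\in(0,1)^2$. The first claim follows by induction.

Since $I_r$ is affine,
$$e_0-e_N=\sum_n\sum_j\Pr(j\mid n)I_{r_j}(x_{n-1})=N\sum_j\nu_jI_{r_j}(y_j),$$
and $I_{r_j}(y_j)=I^*(y_j)$ in equilibrium. The inequalities follow from $\sum_j\nu_jy_j=\bar x$, convexity and Lemma 1(ii). $\square$

**Lemma 3.** *Fix $\gamma\in(0,1)$ and take any sequence of equilibria with $N\to\infty$.*

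*(i) The quantities $\bar e$, $\beta^\omega(\bar r)$ and $\phi^\omega(\bar r)$ tend to zero.*

*(ii) For each fixed $n$, $e_n^\omega\to z_n$, and both cutoffs of label $n+1$ tend to $\gamma z_n$.*

*(iii) We have $z_n\downarrow0$ and $\kappa=e_0-\sum_{n\ge0}G(\gamma z_n)\in(0,e_0)$.*

*(iv) We have $\limsup NG(\bar e)\le\kappa$.*

*Proof.* (i) Lemma 2 gives $\bar e\to0$. The cutoffs of label $t$ are at most $2p_t$, and the $p_t$ average to $\bar e$. The functions $b$ and $g$ are bounded, continuous and zero at zero, so their averages over these cutoffs vanish.

(ii) Suppose $x_n\to(z_n,z_n)$, as holds for $n=0$. Then $y_{n+1}\to(\gamma z_n,\gamma z_n)$, and the cutoffs converge by Lemma 1(ii). By (2) and (i),
$$e_{n+1}^\omega\to z_n-\gamma\big[g(\gamma z_n)z_n-b(\gamma z_n)\big],$$
which equals $z_{n+1}$ by (1).

(iii) The $z_n$ are nonnegative, being limits of probabilities, and they decrease. Their limit $z$ satisfies $G(\gamma z)=0$, so it is zero. Telescoping (6) gives $\kappa+\sum_nG(\gamma z_n)=e_0$, and both terms are positive.

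(iv) Let $D(p)=G(p)-G(\bar e)-g(\bar e)(p-\bar e)\ge0$. For fixed $T$, Lemmas 1 and 2 give
$$NG(\bar e)+\sum_{t=1}^TD(p_t)\le\sum_{t=1}^NG(p_t)\le e_0.$$
As $N\to\infty$, $D(p_t)\to G(\gamma z_{t-1})$. Now let $T\to\infty$. $\square$

**Lemma 4.** *Under Assumptions 1 and 2, $b(q)\asymp G(q)\asymp q^{1+\alpha}$. Moreover there are $c,s_0>0$, depending only on the signal distribution, such that for every $\gamma\in[0,1]$ and every profile:*

*(i) $e_n\ge cn^{-1/\alpha}$ for $1\le n\le N$.*

*(ii) If $S\le s_0N$, then $e_n\ge c\big(\varepsilon\min(S,1)/N\big)^{1/(1+\alpha)}$ for all $n$.*

*(iii) $M\ge S/2$ and $M\ge c\min(N,S^{-\alpha})$. If $\gamma=0$, then $M\ge c\min\big(N,(N/S)^{\alpha/(1+\alpha)}\big)$.*

*Proof.* The estimate for $G$ is immediate. By (1), $b(q)=\int_0^q(g(q)-g(s))\,ds$. This lies between $\lambda q(g(q)-g(\lambda q))$ and $qg(q)$ for any $\lambda\in(0,1)$, and a small fixed $\lambda$ gives the estimate for $b$.

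By Lemma 1(i), every rule therefore satisfies
$$\phi^\omega+\beta^\omega\le C_1\beta^{\alpha/(1+\alpha)}.\tag{13}$$
By Young's inequality,
$$I_r(x)\le C_1\beta^{\alpha/(1+\alpha)}|x|-\beta\le C_2|x|^{1+\alpha}-\beta/2.\tag{14}$$

(i) Let $d_n=\min(e_n,1-e_n)$. A rule remains a rule when its input action or its output is reversed. So (14) gives $d_n\ge d_{n-1}-C_2d_{n-1}^{1+\alpha}$.

Also, any decision based on $a_{n-1}$ and a private signal errs with probability at least
$$\tfrac12\sum_a\min_\omega\Pr(a_{n-1}=a\mid\omega)\int\min(f_h,f_l)\,d\theta=2e_0d_{n-1}.$$
Thus $d_n\ge d_{n-1}\max(2e_0,\,1-C_2d_{n-1}^\alpha)$. Since $\max(2e_0,1-s)^{-\alpha}\le1+Cs$ for all $s\ge0$, we get $d_n^{-\alpha}\le d_{n-1}^{-\alpha}+CC_2$. This proves (i).

(ii) By (13), choose $s_0$ so that $\beta(\bar r)=S/N\le s_0$ implies $\phi^\omega(\bar r)\le\frac12$. Choose $\delta_0>0$ so that $z-C_2z^{1+\alpha}$ increases on $[0,\delta_0]$. Let $\delta=k(\varepsilon\min(S,1)/N)^{1/(1+\alpha)}$, where the constant $k\le\min(e_0,\delta_0)$ satisfies $C_2k^{1+\alpha}\le\frac12$. I show by induction that $e_n\ge\delta$.

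If $\delta\le e_{n-1}\le\delta_0$, then (14) and $\beta_n\ge\varepsilon S/N$ give
$$e_n\ge\delta-C_2\delta^{1+\alpha}+\varepsilon S/2N\ge\delta.$$
If $e_{n-1}>\delta_0$, then (2) gives $e_n\ge\varepsilon\delta_0/2$, while (i) gives $e_n\ge cN^{-1/\alpha}$. Take the geometric mean of these bounds with weights $1/(1+\alpha)$ and $\alpha/(1+\alpha)$. This gives $e_n\ge c'(\varepsilon/N)^{1/(1+\alpha)}$, which is at least $\delta$ once $k\le c'$.

(iii) By (2), $\beta_n\le e_n+e_{n-1}$, so $S\le2M$. If all $e_n\ge e_0/2$, then $M\ge e_0N/2$. Otherwise let $T$ be the first index with $e_T<e_0/2$. Then $M\ge e_0T/2$, and by (14) and Hölder's inequality
$$e_0/2\le C_1\sum_{n=1}^T\beta_n^{\alpha/(1+\alpha)}\le C_1T^{1/(1+\alpha)}S^{\alpha/(1+\alpha)}.$$
So $T\ge cS^{-\alpha}$. If $\gamma=0$, every $\beta_n$ equals $S/N$, and the first inequality gives $T\ge c(N/S)^{\alpha/(1+\alpha)}$. $\square$

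**Lemma 5.** *Under Assumptions 1 and 2, every equilibrium under every garbling has $S\asymp e_0-e_N$. The constants depend only on the signal distribution.*

*Proof.* We have $S=N\sum_j\nu_j\beta(r_j)$. By Lemma 2 it suffices to show $\beta(r)\asymp I^*(x)$ when $r$ is the best reply to $x\in(0,1)^2$. Since $b\asymp G$, we have $\beta(r)\asymp\sum_\omega G(q^\omega)$.

As $w^\omega\le2$, Lemma 1(ii) gives $I^*(x)\le C\beta(r)$. If $|x|\le\frac14$, then $w^\omega\ge\frac12$, which gives the reverse bound. If $|x|>\frac14$, then $I^*(x)\ge G(\frac14)\ge G(\frac14)\beta(r)$. $\square$

**Lemma 6.** *In the linear case, for any profile define*
$$\xi_t^\omega=\sqrt{\beta^\omega(r_t)},\qquad\bar\xi^\omega=\frac1N\sum_t\xi_t^\omega,\qquad V^\omega=\sum_t(\xi_t^\omega-\bar\xi^\omega)^2,\qquad m_n^\omega=\gamma\xi_n^\omega+\varepsilon\bar\xi^\omega.$$
*Then $V^\omega\le2S$, $\bar\xi^\omega\le\sqrt{2S/N}$, and*
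$$1-\phi_n^{-\omega}\ge(1-m_n^\omega)^2,\qquad\beta_n^\omega\ge(m_n^\omega)^2+\varepsilon V^\omega/N.\tag{15}$$
*Fix $\gamma\in(0,1)$ and $S_0<\infty$. There is $C=C(\gamma,S_0)$ such that for all large $N$, all profiles with $S\le S_0$, and all $0\le T<N$,*
$$\sum_{n>T}e_n\ge\prod_\omega\Big((N-T)\sqrt{\varepsilon V^\omega/N}-C\log N\Big)_+^{1/2}.$$

*Proof.* The first two bounds follow from $\sum_t(\xi_t^\omega)^2\le2S$. Lemma 1(i) gives $1-\phi^{-\omega}(r_t)\ge(1-\xi_t^\omega)^2$. Also
$$\beta_n^\omega=\gamma(\xi_n^\omega)^2+\varepsilon(\bar\xi^\omega)^2+\varepsilon V^\omega/N.$$
Jensen's inequality now gives (15).

For the last claim put
$$A^\omega=\sum_{n>T}m_n^\omega,\qquad B^\omega=(N-T)\sqrt{\varepsilon V^\omega/N},\qquad E^\omega=\sum_{n>T}e_n^\omega.$$
We may assume both $B^\omega\ge1$, since otherwise the claim is trivial. Then $\beta_n^\omega\ge N^{-2}$ by (15). For large $N$ we have $\phi^\omega(\bar r)\le2\bar\xi^{-\omega}\le\frac12$, so $1-\phi_n^\omega\ge\varepsilon/2$. By (2), all $e_n^\omega\ge N^{-2}$.

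Omit the superscript $\omega$ for a moment. Equation (2), the bound $1-s\le-\log s$, and $e_n\ge(1-\phi_n)e_{n-1}$ give
$$\frac{\beta_n}{e_n}=1-\frac{(1-\phi_n)e_{n-1}}{e_n}+\beta_n\frac{e_{n-1}}{e_n}\le\log\frac{e_n}{e_{n-1}}-\log(1-\phi_n)+\frac{\beta_n}{1-\phi_n}.$$
Since $-\log(1-\phi)\le\phi+\phi^2/(1-\phi)$,
$$\frac{\beta_n}{e_n}\le\log\frac{e_n}{e_{n-1}}+\phi_n+\frac2\varepsilon\big(\phi_n^2+\beta_n\big).$$
By (15), $\phi_n^\omega\le2m_n^{-\omega}$ and $(\phi_n^\omega)^2\le4\beta_n^{-\omega}$. Summing over $n>T$, the logarithms telescope, and
$$\sum_{n>T}\frac{\beta_n^\omega}{e_n^\omega}\le2(A^{-\omega}+D),\qquad D=C\log N.$$

On the other hand, Cauchy-Schwarz, (15) and the triangle inequality in the plane give
$$E^\omega\sum_{n>T}\frac{\beta_n^\omega}{e_n^\omega}\ge\Big(\sum_{n>T}\sqrt{\beta_n^\omega}\Big)^2\ge(A^\omega)^2+(B^\omega)^2\ge2(A^\omega+D)(B^\omega-D)_+.$$
The last step uses the identity $A^2+B^2-2(A+D)(B-D)=(A-B+D)^2+D^2$. Hence
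$$E^\omega\ge\frac{A^\omega+D}{A^{-\omega}+D}\,(B^\omega-D)_+.$$
The fractions cancel in the product over $\omega$. Since $\sum_{n>T}e_n=\frac12(E^h+E^l)\ge\sqrt{E^hE^l}$, the claim follows. $\square$
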